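# The Critical Fault Rate for Control Variate Diagnostics in Logged Bandit Feedback

Claude

*Autonomous unpublished manuscript*

London and Joachims check logged propensities by testing, for each of $K$ actions, that an average importance weight is close to one. We determine when a diagnostic that reads the logged actions and propensities can be guaranteed to detect more. Let $K\ge3$, and consider any fault whose propensities are bounded away from zero and pass these $K$ checks in expectation. If it affects at most a $(K-2)/(2K-3)$ fraction of the traffic, then some correct policy on the remaining traffic makes the logged actions and propensities distributed *exactly* as in a correct log. This fraction is sharp: above it, an explicit diagnostic detects some such fault, whichever correct policy serves the rest. We also study records that store $m\ge2$ propensities, those of the selected action and of $m-1$ random others. For fixed $m$ and large $K$, the critical fraction for faults that pass every control variate of these records is $\Theta(1/K)$.

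Additional Key Words and Phrases: offline policy evaluation, data quality, joint mixability, lower bounds

## 1 INTRODUCTION

Offline evaluation of a recommendation policy usually reweights logged rewards by the inverse of logged propensities. The result is only as reliable as those propensities, and business rules that override the model can invalidate them unnoticed.

London and Joachims [7] proposed testing the log with *control variates*. Their Always-Pick-A diagnostic tests one equation per action, and it provably detects the filtering of a fixed set of actions. They ask for diagnostics that cover more kinds of faults. They also leave open whether the harmonic mean test [6], which needs propensities of unselected actions, has any advantage.

There appears to be much room for improvement. Besides these $K$ equations, a correct log obeys infinitely many inequalities, because the unlogged propensities must complete the logged one to a probability vector. A log can satisfy all the equations and still be impossible.

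However, a fault typically affects only part of the traffic, and the remainder can absorb a violated inequality. We find exactly how much can always be absorbed. With at least three actions and one logged propensity, no diagnostic that reads actions and propensities can guarantee to detect more faults than Always-Pick-A, as long as the fault affects at most a third of the traffic. The exact threshold rises from $1/3$ toward $1/2$ as $K$ grows. A second logged propensity lowers the threshold to order $1/K$, and any fixed number of further propensities leaves that order unchanged.

## 2 PRELIMINARIES

The actions are $\mathcal A=\{1,\dots,K\}$, and interactions are i.i.d. In context $x$, a system computes a *nominal* vector $p(x)$ of positive propensities that sum to one. It then draws an action $a$ from a distribution $\pi_0(x)$. The system is correct if $\pi_0=p$.

We call the joint law of $(p,a)$ a *process*. A process is *healthy* if $a$ has distribution $p$ given $p$. These are exactly the processes of correct systems.

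A *fault* is an arbitrary process with a *floor*, that is, some $\kappa\in(0,1/K)$ that bounds all nominal propensities from below. Our examples are *post-selection filters*: a context-dependent set of actions is blocked, and $\pi_0(x)$ is $p(x)$ renormalized on the others.

Fix $1\le m<K$. A *record* is a triple $(a,T,p_T)$, where $T$ consists of $a$ and $m-1$ other actions drawn uniformly, and $p_T$ lists their nominal propensities. The setting of [7] is $m=1$, where the record is just $(a,p_a)$. We write $\operatorname{Rec}(\Pi)$ for the law of a record under a process $\Pi$. A *statistic* is a function of one record. All functions are Borel.

A fault $\Pi$ can be **concealed at rate** $\epsilon$ if there are healthy processes $H,H'$ such that
$$\epsilon\operatorname{Rec}(\Pi)+(1-\epsilon)\operatorname{Rec}(H)=\operatorname{Rec}(H').\tag{1}$$
In that case, for every test on the records and every sample size, the false positive rate (FPR) under $H'$ and the false negative rate (FNR) under the mixture sum to one. Appendix A shows that also reading contexts and rewards does not help in the worst case. Adding healthy traffic to both sides of (1) gives concealment at every smaller rate.

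## 3 CONTROL VARIATES

A *control variate* is a statistic with the same finite mean under all healthy processes. A fault is *silent* if every control variate keeps that mean under the fault.

A fault that can be concealed at a positive rate is silent, as one sees by integrating a control variate against (1). We study the converse, through the **critical rate**
$$\epsilon^*(K,m)\triangleq\sup\{\epsilon\in[0,1]:\text{every silent fault can be concealed at rate }\epsilon\}.$$
Below this rate, control variates already expose every fault whose detection can be guaranteed.

For a process $\Pi$ and an action $b$, define a measure on nominal vectors, and its total mass, by
$$\Lambda_b(E)\triangleq\mathbb E_\Pi\!\left[\frac{\mathbb 1\{a=b,\ p\in E\}}{p_b}\right],\qquad \mu_b\triangleq\mathbb E_\Pi\!\left[\frac{\mathbb 1\{a=b\}}{p_b}\right].$$
If $\Pi$ is healthy, each $\Lambda_b$ is the law of $p$. Always-Pick-A tests the consequence $\mu_1=\dots=\mu_K=1$.

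When $m=1$, the record law carries the same information as the measures $\nu_b$, where $\nu_b$ is the $b$-th marginal of $\Lambda_b$. It is the record law of a healthy process exactly when the $\nu_b$ are the marginals of a random vector with sum one. That property is known as *joint mixability*; see Wang [13], who also gives its dual description by inequalities.

The closest negative results that we know concern particular faults. London and Joachims [7] give one that preserves the control variate of the uniform policy. Jeunen and London [5] show that propensities estimated from action frequencies pass the existing diagnostics despite confounding. Their limiting log is already that of a healthy context-free policy. Our results cover all silent faults, including those whose own logs are impossible.

Mathematically, Lemma 2 below is a stability result for a sum-form functional equation. Maksa [8] proved that if $|\sum_a f(y_a)|\le\delta$ on a simplex with $K\ge3$, then $f-f(0)$ is within $18\delta$ of an additive function. We allow a different function in each coordinate and obtain the best constant for the quantity that governs concealment. Signed extensions of consistent higher-order marginals are studied on product spaces in [3], without the sum constraint that is our main difficulty for $m\ge2$. Measuring a violation by the admixture that erases it is familiar from the robustness of entanglement [12].

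## 4 SUMMARY OF THEORETICAL CONTRIBUTIONS

Our first result is the exact critical rate for one logged propensity:
$$\boxed{\ \epsilon^*(K,1)=\frac{K-2}{2K-3}\qquad\text{for all }K\ge3.\ }$$
Up to and including this rate, every fault with $\mu_1=\dots=\mu_K=1$ can be concealed (Proposition 2). In particular, passing Always-Pick-A in expectation implies passing every control variate. The concealing policies have the same floor as the fault, so the result does not rely on extremely rare actions. At every larger rate, we give a silent post-selection filter and a diagnostic that detects it with exponentially small FPR and FNR, whatever the healthy traffic (Proposition 3).

The healthy traffic in Proposition 2 depends on the fault. At small enough rates, this choice is often unnecessary. Any fixed policy whose propensity vector has a continuous positive density conceals each silent fault whose logged propensity has a bounded density (Proposition 4).

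Our second result concerns richer records. For every $m\ge2$ there is a constant $c_m>0$ such that
$$\boxed{\ \frac{c_m}{K}\le\epsilon^*(K,m)\le\frac{2m^4}{K}\qquad\text{for all }K\ge(m+1)(5m+1)\ }$$
(Propositions 5 and 6). So with two propensities and many actions, inequalities expose some rare faults that every control variate misses. The lower bound rests on a dimension-free extension theorem for functions on the simplex (Lemma 4).

Above the critical rate, we claim that *some* silent fault is exposed, not that all are. Formal statements are in Appendices A–C and proofs are in Appendix D.

## 5 AN EXAMPLE

In place of a simulation, we give an example that can be checked by hand. Take $K=3$ and $m=1$. A filter acts on three user segments as follows.

| Share | Nominal $p$ | Blocked action | Records $(a,p_a)$ and their probabilities |
|---|---|---|---|
| 0.4 | (0.6, 0.2, 0.2) | 2 | (1, 0.6): 0.3; (3, 0.2): 0.1 |
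| 0.3 | (0.2, 0.4, 0.4) | 3 | (1, 0.2): 0.1; (2, 0.4): 0.2 |
| 0.3 | (0.4, 0.4, 0.2) | 1 | (2, 0.4): 0.2; (3, 0.2): 0.1 |

*The fault alone.* All three $\mu_b$ equal one, yet this log is impossible. A healthy process producing it would always have $p_2=0.4$ and $p_3=0.2$. It would then have $p_1=0.4$, a value that action 1 never logs.

*Concealment.* Give the fault two thirds of the traffic, and serve the rest correctly with $p=(0.4,0.2,0.4)$. The record law is now exactly that of a correct policy which uses the three vectors in the table equally often.

*Bias.* Let the reward be one in the third filtered segment and zero elsewhere. The policy that always picks action 1 has value $0.2$, but its inverse propensity estimate is identically zero.

*The harmonic mean test.* For action 2, the test of Li et al. [6] averages $\mathbb 1\{a=2\}/p_2+\mathbb 1\{a\ne2\}/(1-p_2)$. Its healthy mean is $2$, and its mean on the concealed mixture is $17/9$. So that test does have an advantage: it detects a fault that no test on the pairs $(a,p_a)$ can detect.

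## 6 CONCLUSIONS AND FUTURE WORK

With one logged propensity and $K\ge3$, guaranteed detection of more faults than Always-Pick-A catches, at rates up to $(K-2)/(2K-3)$, requires further information. This could be knowledge of the healthy policy, knowledge of the affected contexts, or more propensities. For $m\ge2$ we have found the order of the critical rate in $K$, but not its leading constant or its dependence on $m$. Logs of rankings also remain open.

## A FINITE SAMPLES AND CONTEXTS

An analyst who knows which contexts are affected can test them separately. Without structure relating contexts to propensities, however, indistinguishability extends from records to full logs.

Let contexts be uniform on $[0,1)$. A *rearrangement* of a system replaces $(p(x),\pi_0(x))$ by $(p(\sigma(x)),\pi_0(\sigma(x)))$, for a measure-preserving bijection $\sigma$. This preserves both the process and correctness.

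**Proposition 1.** *Take a correct system and an incorrect system with the same record law. Fix the reward distribution given $(x,a)$. For any test on $n$ triples of context, record and reward, the supremum of the FPR over rearrangements of the first system, plus the supremum of the FNR over rearrangements of the second, is at least one.*

The proof is in Appendix D.1.

## B CONCEALING FAULTS WITH ONE LOGGED PROPENSITY

In this appendix, $m=1$, $K\ge3$ and $\epsilon_K\triangleq(K-2)/(2K-3)$. The following result is proved in Appendix D.2.

**Proposition 2.** *A fault with floor $\kappa$ and $\mu_1=\dots=\mu_K=1$ can be concealed at every rate $\epsilon\le\epsilon_K$, by healthy processes with floor $\kappa$. In particular, it is silent.*

Sharpness comes from a counting argument. If $p_1$ is close to one, few other propensities can be large, and if it is far from one, some other propensity must be. For $0<\eta\le1/(2K)$, define
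$$\phi_\eta(a,p_a)\triangleq\frac1{p_a}\begin{cases}\mathbb 1\{p_1>1-(K-1)\eta\}+(K-2)\,\mathbb 1\{p_1>1-\eta\}&\text{if }a=1,\\ \mathbb 1\{p_a\ge\eta\}&\text{if }a\ge2.\end{cases}$$

**Diagnostic 1.** *Given $\tau>0$, report a fault when the average of $\phi_\eta$ over the $n$ records exceeds $K-1+\tau$.*

The matching fault, $\Pi_\eta$, filters a greedy policy with uniform exploration. Its nominal vectors have the form $(1-u,\frac u{K-1},\dots,\frac u{K-1})$. With $\theta\triangleq(2K-3)\eta/(1-\eta)\in(0,1)$, its segments are:

| Share | $u$ | Blocked actions |
|---|---|---|
| $(K-1)\eta$ | $(K-1)\eta$ | action 1 |
| $(1-\theta)(1-\eta/2)$ | $\eta/2$ | all but action 1 |
| $\theta/2$ | $1/2$ | all but action 1 |

**Proposition 3.** *The fault $\Pi_\eta$ is silent. For $\epsilon_K<\epsilon\le1$, choose $\eta$ small enough that*
$$\gamma\triangleq\epsilon\big(2K-3-(K-1)\theta\big)-(K-2)>0.$$
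*Then Diagnostic 1, with any $\tau\in(0,\gamma)$, satisfies the following.*

- ***FPR**: at most $\exp(-2\eta^2\tau^2n)$ under every healthy process.*
- ***FNR**: at most $\exp(-2\eta^2(\gamma-\tau)^2n)$ under $\epsilon\Pi_\eta+(1-\epsilon)H$, for every healthy $H$.*

The proof is in Appendix D.3. Together, Propositions 2 and 3 give $\epsilon^*(K,1)=\epsilon_K$.

### B.1 A Fixed Healthy Policy

The next result, proved in Appendix D.4, applies for example to a softmax policy whose scores have a nondegenerate Gaussian distribution across contexts.

**Proposition 4.** *Let $H$ be a healthy process under which $p$ has a continuous positive density on the open simplex. Let $\Pi$ be a fault with $\mu_1=\dots=\mu_K=1$ whose logged propensity has a bounded density. Then for all sufficiently small $\epsilon>0$, Equation 1 holds with this $H$ and some healthy $H'$.*

## C CONCEALING FAULTS WITH SEVERAL LOGGED PROPENSITIES

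Richer records have more control variates. Consider these conditions on a fault $\Pi$.

- **(C1)** Each $\Lambda_b$ is a probability measure.
- **(C2)** For $1\le|T|\le m$, the $T$-marginal of $\Lambda_b$ is the same for all $b\in T$. We call it $\nu_T$.
- **(C3)** For $1\le|U|\le m-1$, the law of $p_U$ under $\Pi$ is $\nu_U$.

**Proposition 5.** *For each $m\ge2$ there is $c_m>0$ such that, for $K\ge(m+1)(5m+1)$, the following are equivalent for a fault with floor $\kappa$:*

1. *it is silent;*
2. *it satisfies (C1)–(C3);*
3. *it can be concealed at rate $c_m/K$ by healthy processes with floor $\kappa$.*

The order $1/K$ cannot be improved.

**Proposition 6.** *For $m\ge2$ and $K\ge(m+1)(5m+1)$, there are a silent post-selection filter $\Pi$ and a bounded statistic $\phi$ with the following property. Whenever $2m^4/K<\epsilon\le1$,*
$$\inf_{H\text{ healthy}}\mathbb E_{\epsilon\Pi+(1-\epsilon)H}[\phi]>\sup_{H'\text{ healthy}}\mathbb E_{H'}[\phi].$$

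As in Proposition 3, thresholding the average of $\phi$ then gives exponentially small error rates. The proofs are in Appendices D.5 and D.6.

## D DEFERRED PROOFS

For a nonnegative vector $y$, let $|y|$ be the sum of its entries. For a statistic $\phi$, define
$$F_\phi(p)\triangleq\binom{K-1}{m-1}^{-1}\sum_{|T|=m}\ \sum_{a\in T}p_a\,\phi(a,T,p_T).\tag{2}$$
Under a healthy process, this is the conditional mean of $\phi$ given $p$. Under any process $\Pi$,
$$\mathbb E_\Pi[\phi]=\binom{K-1}{m-1}^{-1}\sum_{|T|=m}\ \sum_{a\in T}\int p_a\,\phi(a,T,p_T)\,d\Lambda_a.\tag{3}$$

When a floor $\kappa$ is fixed, we change variables by $p=\kappa\mathbf 1+(1-K\kappa)y$. The nominal vectors then correspond to the face $\Gamma=\{y\ge0:|y|=1\}$ of the solid simplex $D=\{y\ge0:|y|\le1\}$. Since $m<K$, Equation 2 defines $F_\phi$ on all of $D$.

### D.1 Proof of Proposition 1

Cut $[0,1)$ into $N$ equal intervals. Let $\sigma$ permute them uniformly at random and apply an independent uniform cyclic shift within each.

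Given contexts $x_1,\dots,x_n$ in distinct intervals, the points $\sigma(x_i)$ are distributed as independent uniform points conditioned to lie in distinct intervals. Hence the law of $(x_i,\sigma(x_i))_{i\le n}$ is within total variation distance $2\binom n2/N\le n^2/N$ of the law of $2n$ independent uniform points.

Under the latter law, the records are independent of the contexts, so both systems produce the same distribution of data. Averaged over $\sigma$, the FPR and FNR therefore sum to at least $1-2n^2/N$. Let $N\to\infty$. ∎

### D.2 Proof of Proposition 2

We first reduce concealment to an inequality, by a standard separation argument that holds for every $m$.

**Lemma 1.** *Let $\Pi$ have floor $\kappa$, and let $\epsilon\in(0,1]$. Suppose that every continuous statistic $\phi$ on the records with floor $\kappa$ satisfies*
$$\epsilon\Big(\mathbb E_\Pi[\phi]-\min_\Gamma F_\phi\Big)\le\max_\Gamma F_\phi-\min_\Gamma F_\phi.$$
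*Then $\Pi$ can be concealed at rate $\epsilon$ by healthy processes with floor $\kappa$.*

*Proof.* These records form a compact space. The set $\mathcal H$ of record laws of healthy processes with floor $\kappa$ is a continuous affine image of the probability measures on $\Gamma$. So $\mathcal H$ is convex and weak\*-compact, and so is $\mathcal H-(1-\epsilon)\mathcal H$. If $\epsilon\operatorname{Rec}(\Pi)$ lay outside the latter set, the Hahn–Banach theorem would give a continuous $\phi$ with
$$\epsilon\,\mathbb E_\Pi[\phi]>\max_\Gamma F_\phi-(1-\epsilon)\min_\Gamma F_\phi.$$
This contradicts the hypothesis. □

**Lemma 2.** *Let $K\ge3$, and let $f_1,\dots,f_K$ be continuous on $[0,1]$. Suppose that $F(y)=\sum_af_a(y_a)$ has maximum $F^*$ and minimum $F^*-\omega$ on $\Gamma$. If $\nu_1,\dots,\nu_K$ are probability measures on $[0,1]$ whose means sum to one, then*
$$\sum_a\int f_a\,d\nu_a\le F^*+\frac{K-1}{K-2}\,\omega.$$

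*Proof.* **Step 1: reduction to one random coordinate.** By Carathéodory's theorem, we may take each $\nu_a$ finitely supported without changing its mean or the integral of $f_a$. Maximizing the left side over the weights on these supports is a linear program with $K+1$ equality constraints. As in the multiple-choice knapsack problem [11], an optimal vertex has at most $K+1$ positive weights.

If all the $\nu_a$ are then point masses, the left side is a value of $F$ on $\Gamma$ and we are done. Otherwise put $k=K-1$ and relabel so that
$$\nu_a=\delta_{z_a}\ \ (a\le k),\qquad\nu_K=(1-\lambda)\delta_{1-s}+\lambda\delta_{1-t},$$
with $0\le s<t\le1$ and $0<\lambda<1$. The condition on the means reads $|z|=(1-\lambda)s+\lambda t$.

**Step 2: normalization.** Write $\Phi(y)=\sum_{a\le k}f_a(y_a)$ and $w=(s/|z|)z$, so that $w\le z$ and $|w|=s$. For $r\in\mathbb R_+^k$ with $|r|\le1$, set
$$G(r)=\Phi(w+(t-s)r)-\Phi(w)-c|r|,$$
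with $c$ chosen so that $\max_{|r|=1}G=0$. Then $G(r)=\sum_{a\le k}g_a(r_a)$, for continuous functions $g_a$ with $g_a(0)=0$. On each slice $\{|r|=v\}$, the function $G$ differs by a constant from values of $F$ on $\Gamma$. It therefore varies by at most $\omega$ on that slice.

Since $F\le F^*$ on $\Gamma$,
$$f_K(1-s)\le F^*-\Phi(w),\qquad f_K(1-t)\le F^*-\Phi(w)-c.$$
The point $r^*=(z-w)/(t-s)$ has $|r^*|=\lambda$, so
$$\sum_a\int f_a\,d\nu_a\le F^*+\Phi(z)-\Phi(w)-\lambda c=F^*+G(r^*).$$

**Step 3: a recursion in base $k$.** Let $\ell(v)=\min_{|r|=v}G$ and $\ell^*=\sup_{v\in[0,1]}\ell(v)<\infty$. Then $G\le\ell^*+\omega$ everywhere. Put $g=\frac1k\sum_ag_a$. Since $g(\rho)=\frac1kG(\rho,\dots,\rho)$ for $0\le\rho\le1/k$, we have
$$g(1/k)\le0,\qquad g(\rho)\le\frac{\ell^*+\omega}k.$$

Write any $v\in[0,1]$ as $j/k+\rho$, with an integer $0\le j\le k-1$ and $0\le\rho\le1/k$. Consider the vector with $j$ entries equal to $1/k$, one entry equal to $\rho$, and zeros elsewhere. Averaging $G$ over its $k$ cyclic shifts gives
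$$\ell(v)\le j\,g(1/k)+g(\rho)\le\frac{\ell^*+\omega}k.$$
Taking the supremum over $v$ gives $\ell^*\le\omega/(k-1)$. Hence $G(r^*)\le\frac k{k-1}\omega$. □

To prove the proposition, let $\phi$ be continuous. Take $f_a(y_a)=p_a\phi(a,p_a)$, and let $\nu_a$ be the $a$-th marginal of $\Lambda_a$, in the variable $y_a$. These are probability measures because $\mu_a=1$. Their means sum to one because $\sum_a\int p_a\,d\Lambda_a=1$. By (3) and Lemma 2,
$$\mathbb E_\Pi[\phi]-\min_\Gamma F_\phi\le\Big(1+\frac{K-1}{K-2}\Big)\omega=\frac\omega{\epsilon_K}.$$
Now apply Lemma 1. ∎

### D.3 Proof of Proposition 3

The three shares sum to one by the choice of $\theta$. Each action $b\ge2$ occurs with probability $\eta$ and logs $\eta$, so $\mu_b=1$. Also $\mu_1=(1-\theta)+\theta=1$. By Proposition 2, the fault is silent.

For any probability vector $p$, let $u=1-p_1$ and $N=\#\{b\ge2:p_b\ge\eta\}$. Then
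$$F_{\phi_\eta}(p)=N+\mathbb 1\{u<(K-1)\eta\}+(K-2)\,\mathbb 1\{u<\eta\}.$$
There are three cases:

- If $u<\eta$, then $N=0$.
- If $\eta\le u<(K-1)\eta$, then $0\le N\le K-2$.
- If $u\ge(K-1)\eta$, then $1\le N\le K-1$.

In each case $1\le F_{\phi_\eta}(p)\le K-1$, so every healthy mean lies in $[1,K-1]$.

The three segments of $\Pi_\eta$ contribute $K-1$, $(1-\theta)(K-1)$ and $0$ to the mean of $\phi_\eta$. The mean under the mixture is therefore at least
$$\epsilon(2-\theta)(K-1)+1-\epsilon=K-1+\gamma.$$

Finally, $0\le\phi_\eta\le1/\eta$. For $a=1$ this holds because a nonzero value requires $p_1>1/2$, and $2(K-1)\le1/\eta$. Hoeffding's inequality [4] bounds the probability of a one-sided deviation $t$ of the average by $\exp(-2\eta^2t^2n)$. Take $t=\tau$ and $t=\gamma-\tau$. ∎

### D.4 Proof of Proposition 4

Each $\nu_a$ has a bounded density with compact support in $(0,1)$, and the vector of their means lies in the open simplex. Choose a smooth probability density $\rho$ with that mean, compactly supported in the open simplex.

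Let $\sigma_a$ be the density of $\nu_a$ minus the $a$-th marginal density of $\rho$. It is bounded and compactly supported in $(0,1)$, with zero integral and zero first moment. So $S_a(t)=\int_0^t(t-r)\sigma_a(r)\,dr$ is also compactly supported in $(0,1)$, and $S_a''=\sigma_a$.

Choose a smooth function $\psi_a$, compactly supported in the open simplex, whose $a$-th marginal density is one on the support of $S_a$. Put $\Psi_a(p)=S_a(p_a)\psi_a(p)$. For each $a$, pick distinct actions $b,c\ne a$, and define
$$\Sigma=\rho+\sum_a\partial_{e_a-e_b}\,\partial_{e_a-e_c}\Psi_a,$$
where the $e_i$ are coordinate vectors and derivatives are weak. This function is bounded and compactly supported in the open simplex.

Only coordinate $a$ varies along both directions. For smooth $g$, integration by parts thus gives
$$\int g(p_i)\,\partial_{e_a-e_b}\partial_{e_a-e_c}\Psi_a=\mathbb 1\{i=a\}\int g''S_a=\mathbb 1\{i=a\}\int g\,\sigma_a.$$
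So $\Sigma$ has marginals $\nu_1,\dots,\nu_K$.

If $h$ is the density of $p$ under $H$, then $(1-\epsilon)h+\epsilon\Sigma$ is a probability density for small $\epsilon$. The healthy process $H'$ with this density satisfies (1). ∎

### D.5 Proof of Proposition 5

We will compare values of $F_\phi$ before and after setting a coordinate to zero. This leaves the face $\Gamma$, which is the only place where $F_\phi$ is controlled. The main task is therefore to extend the control to $D$.

Say that a function has *degree at most $d$* if it is a finite sum of functions of at most $d$ coordinates each. Degree at most $-1$ means the zero function. Let $y_S$ denote $y$ with the entries outside $S$ set to zero. On a domain closed under this operation, Möbius inversion gives
$$F(y_S)=\sum_{T\subseteq S}F_T(y),\qquad F_T(y)\triangleq\sum_{S\subseteq T}(-1)^{|T\setminus S|}F(y_S).$$
The term $F_T$ depends only on $y_T$. The function $F$ has degree at most $d$ exactly when $F_T=0$ for all $|T|>d$.

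Fix $L=4m$ and $h=1/L$. We first construct a way to store a missing mass $v$ in auxiliary coordinates, so that any $j\le m$ of them depend on $v$ only through a polynomial of degree $j$. It combines additive secret sharing with sampling without replacement.

**Lemma 3.** *Let $|J|=5m+1$. There are random vectors $Z_v\in[0,h]^J$, for $v\in[1/2,1]$, with $|Z_v|=v$ and the following property. For $S\subseteq J$ with $|S|\le m$, the $S$-marginal of $Z_v$ is $\sum_{i=0}^{|S|}v^i\lambda_{S,i}$, where the finite signed measures $\lambda_{S,i}$ do not depend on $v$.*

*Proof.* Split $J$ into $J'$ of size $m+1$ and $J''$ of size $L$. Draw $\xi_1,\dots,\xi_m$ independently and uniformly from $[0,1)$. Let $\xi_{m+1}$ be the fractional part of $Lv-\sum_{i\le m}\xi_i$. Any $m$ of the $\xi_i$ are independent and uniform, whatever $v$ is.

The number $R=Lv-|\xi|$ is an integer. It lies in $[0,L]$ because $L/2\ge m+1$. Let $Z_v$ equal $h\xi$ on $J'$, equal $h$ on a uniformly random $R$-subset of $J''$, and vanish elsewhere. Then $|Z_v|=v$.

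Put $S'=S\cap J'$ and $S''=S\cap J''$. Given $\xi$, a particular pattern on $S''$ with $j$ nonzero entries has probability
$$\frac{(R)_j\,(L-R)_{|S''|-j}}{(L)_{|S''|}},$$
in falling factorials. This is a polynomial in $(v,\xi)$ of degree at most $|S''|$. Multiply it by a bounded function of $\xi_{S'}$ and expand. The coefficient of each power of $v$ is a sum of terms, each involving at most $|S'|+|S''|\le m$ of the $\xi_i$. Their expectations do not depend on $v$. □

**Lemma 4.** *There is a constant $C_m\ge1$ with the following property. Let $0\le d\le m$, let $I$ be a finite set with $|I|\ge(d+1)(5m+1)$, and let $s\ge0$ and $\beta\ge s/L$. Every bounded function $F$ of degree at most $d$ on $\Omega=\{y\in[0,\beta]^I:|y|\le s\}$ can be written as*
$$F=\bar F+(s-|y|)\,G,\qquad\sup_\Omega|\bar F|\le C_m\sup_{y\in\Omega,\,|y|=s}|F(y)|,$$
*with $\deg\bar F\le d$ and $\deg G\le d-1$. If $F$, $s$ and $\beta$ depend measurably on a parameter, then $\bar F$ and $G$ can be chosen to do so too.*

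*Proof.* We induct on $d$. The face $\{|y|=s\}$ is nonempty, so the cases $d=0$ and $s=0$ hold with $\bar F=F$. Otherwise rescale to $s=1$, so that $\beta\ge h$.

Below, $C$ denotes constants that depend only on $m$, and $M$ is the supremum of the current $|F|$ on the face. A *move* subtracts from $F$ a bounded function of the form $P+(1-|y|)Q$, with $\deg P\le d$, $\deg Q\le d-1$ and $\sup|P|\le CM$. A move multiplies $M$ by at most $1+C$. It therefore suffices to reach $F=0$ in a number of moves bounded in terms of $m$.

The moves below use only measurable substitutions, finite sums and products, and integration of bounded functions against fixed finite measures. This gives the measurability claim.

**Step 1: the case $\beta=h$.** Write $F=\sum_Tf_T(y_T)$, with $|T|\le d$ and each $f_T$ bounded on $[0,h]^T$. Fix a block $J\subseteq I$ of size $5m+1$. By Lemma 3, there are bounded functions $c_{T,i}$ such that
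$$\mathbb E\,f_T\big(y_{T\setminus J},(Z_v)_{T\cap J}\big)=\sum_{i\le|T\cap J|}v^i\,c_{T,i}(y_{T\setminus J}).$$
For $T$ disjoint from $J$, this just says $c_{T,0}=f_T$. On all of $\Omega$, define
$$P(y)=\sum_{T,i}\big(1-|y_{I\setminus J}|\big)^i\,c_{T,i}(y_{T\setminus J}),\qquad P'(y)=\sum_{T,i}|y_J|^i\,c_{T,i}(y_{T\setminus J}).$$
Both have degree at most $d$. Factoring the differences of $i$-th powers shows that $P'=P+(1-|y|)Q$ with $\deg Q\le d-1$.

We claim that $|P|\le CM$. If $|y|\le1/2$, then $P(y)=\mathbb E\,F(y_{I\setminus J}+Z_v)$ with $v=1-|y_{I\setminus J}|$. This is an average of values on the face, so $|P(y)|\le M$.

For general $y$, greedily partition $I$ into at most $L+1$ groups, each of $y$-mass at most $2h$. Any $d$ groups together have mass at most $2mh=1/2$. Apply Möbius inversion to $P$ with groups in place of coordinates. Terms with more than $d$ groups vanish, and a term with $j\le d$ groups has absolute value at most $2^jM$. Hence $|P(y)|\le3^{L+1}M$, which proves the claim.

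So subtracting $P'$ is a move. It cancels every term $f_T$ with $T\cap J=\emptyset$. Expanding $|y_J|^i$ shows that each new term depends on a set $(T\setminus J)\cup S$, where $T$ meets $J$, $S\subseteq J$ and $|S|\le|T\cap J|$. If this set has size $d$, then $|T|=d$ and $S\ne\emptyset$.

Perform this move in turn for $d+1$ disjoint blocks. By the preceding paragraph, after each move every term on $d$ coordinates meets all the blocks used so far. At the end there can be no such term, so $\deg F\le d-1$. The induction hypothesis supplies the last move.

**Step 2: general $\beta$.** Call an entry *large* if it exceeds $h$. Let $y^\flat$ be $y$ with its large entries set to zero. For $j=0,\dots,d$ in turn, suppose that $F$ vanishes at all points with fewer than $j$ large entries. This is vacuous for $j=0$.

Fix a set $U$ of size $j$ and large values $t$ on $U$, with $|t|\le1$. Consider
$$q\mapsto F(t,q)\quad\text{on}\quad\{q\in[0,h]^{I\setminus U}:|q|\le1-|t|\}.$$
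At these points, the Möbius terms $F_T$ with $T\not\supseteq U$ vanish. So this function has degree at most $d-j$. Apply Step 1 if $j=0$. If $j\ge1$, apply the induction hypothesis, noting that $|I|-j\ge(d-j+1)(5m+1)$ and $h\ge(1-|t|)/L$. We obtain
$$F(t,q)=P_{U,t}(q)+(1-|t|-|q|)\,Q_{U,t}(q),\qquad|P_{U,t}|\le CM,$$
with $\deg P_{U,t}\le d-j$ and $\deg Q_{U,t}\le d-j-1$, measurably in $t$.

Now subtract from $F$ the function
$$\sum_{|U|=j}\mathbb 1\{y_b>h\text{ for all }b\in U\}\Big[P_{U,y_U}(y^\flat)+(1-|y|)\,Q_{U,y_U}(y^\flat)\Big].$$
Its two parts have the required degrees. At most $\binom Lj$ summands are nonzero at any point, so the first part is bounded by $CM$. The second part is bounded because $0\le1-|y|\le1-|y_U|-|y^\flat|$. So this is a move, and afterward $F$ vanishes at all points with at most $j$ large entries.

After $j=d$, the function vanishes at all points with at most $d$ nonzero entries. All its Möbius terms then vanish, so $F=0$. □

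We can now prove the proposition. The implication 3 ⇒ 1 was noted in Section 3.

**1 ⇒ 2.** Let $b\in T$, $|T|\le m$, and let $f$ be bounded. Extending $T$ to an $m$-set and using (3), we see that $\int f(p_T)\,d\Lambda_b$ is the mean of a statistic. For bounded $g$ and $|U|\le m-1$, so is
$$\mathbb E_\Pi[g(p_U)]=\sum_b\int p_b\,g(p_U)\,d\Lambda_b.\tag{4}$$
Under a healthy process, every $\Lambda_b$ is the law of $p$. So each identity in (C1)–(C3), tested against a bounded function, says that some control variate has its healthy mean.

**2 ⇒ 3.** For bounded $F$ of degree at most $m$ on $D$, define
$$\mathcal L(F)=F(0)+\sum_{1\le|T|\le m}\int F_T\,d\nu_T.$$
This functional is linear and is continuous under bounded pointwise convergence. By (C1) and (C2), the $\nu_T$ are consistent probability measures. So $\mathcal L(F)=\int F\,d\nu_T$ whenever $F$ depends only on $y_T$. In particular, (2) and (3) give $\mathcal L(F_\phi)=\mathbb E_\Pi[\phi]$. We need two further facts.

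*First, $\mathcal L((1-|y|)G)=0$ whenever $\deg G\le m-1$ and $(1-|y|)G$ is bounded.* Note that $(1-K\kappa)(1-|y|)=1-|p|$. For a bounded function $g$ of the coordinates in $U$, with $|U|\le m-1$, Equation 4 and (C3) give
$$\mathcal L\big((1-|p|)g\big)=\mathcal L(g)-\sum_b\int p_b\,g\,d\Lambda_b=0.$$
Now suppose $|(1-|y|)G|\le B$. Since $1-|y|\le1-|y_S|$ for every $S$, each Möbius term satisfies $|(1-|y|)G_U|\le2^mB$. Apply the last display to truncations of $G_U$, pass to the limit, and sum over $U$.

*Second, $|\mathcal L(F)|\le(2K+1)\sup_D|F|$.* By (C2),
$$\mathcal L(F)=F(0)+\sum_b\int\sum_{T\ni b}\frac{F_T}{|T|}\,d\Lambda_b.$$
The integrand is a Shapley value [10], and we bound it by Owen's formula [9]. Let $S_t$ contain each action other than $b$ independently with probability $t$. Since $\int_0^1t^{|T|-1}dt=1/|T|$,
$$\sum_{T\ni b}\frac{F_T(y)}{|T|}=\int_0^1\mathbb E\big[F(y_{S_t\cup\{b\}})-F(y_{S_t})\big]\,dt.$$
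This has absolute value at most $2\sup_D|F|$, which proves the second fact.

Finally, let $\phi$ be continuous. Apply Lemma 4 to $F=F_\phi-\min_\Gamma F_\phi$, with $d=m$ and $s=\beta=1$. The two facts give
$$\mathbb E_\Pi[\phi]-\min_\Gamma F_\phi=\mathcal L(F)=\mathcal L(\bar F)\le(2K+1)\,C_m\Big(\max_\Gamma F_\phi-\min_\Gamma F_\phi\Big).$$
Lemma 1 yields statement 3 with $c_m=1/(3C_m)$. ∎

### D.6 Proof of Proposition 6

We encode in the propensities a system of equations that is locally consistent but globally far from satisfiable. Such systems are a standard source of gaps for local relaxations [1, 2].

**The equations.** Let $k=\lfloor K/2\rfloor$. Take a maximal family $\mathcal E$ of $m$-subsets of $\{1,\dots,k\}$ in which any two members share at most one point. Since $k\ge2m$, we have $|\mathcal E|\ge2$. By maximality, every $m$-set shares two points with some member, so
$$|\mathcal E|\ge\frac{\binom km}{\binom m2\binom{k-2}{m-2}}=\frac{\binom k2}{\binom m2^2}.$$

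Let $N=|\mathcal E|^2$. To each $e\in\mathcal E$ attach the equation $\sum_{i\in e}u_i=b_e$, in unknowns $u\in\mathbb Z_N^k$. If the $b_e$ are independent and uniform, the probability that some $u$ satisfies $2k+1$ equations is at most
$$N^k\,|\mathcal E|^{2k+1}\,N^{-(2k+1)}=1/|\mathcal E|<1.$$
Fix the $b_e$ so that every $u$ satisfies at most $2k$ equations.

**Local solutions.** Let $\sigma_i$ be the uniform law on the vectors $u$ that satisfy all the equations with $e\ni i$. The sets $e\setminus\{i\}$ for these equations are disjoint. So under $\sigma_i$, the variable $u_i$ is uniform. Given $u_i$, these sets of variables are independent, each uniform subject to its own equation, and the remaining variables are independent and uniform.

Consequently, if $i\in W$ and $|W|\le m$, then $u_W$ is uniform under $\sigma_i$ unless $W\in\mathcal E$. In that case it is uniform on the solutions of the equation of $W$. This has two consequences:

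- The law of $u_W$ under $\sigma_i$ is the same for all $i\in W$.
- Any $m-1$ variables are independent and uniform under every $\sigma_i$.

**The filter.** Identify $\mathbb Z_N$ with $\{0,\dots,N-1\}$, and encode $u$ by
$$p_{2i-1}=\frac1K\Big(1+\frac{u_i}{2N}\Big),\qquad p_{2i}=\frac1K\Big(1-\frac{u_i}{2N}\Big),$$
with $p_K=1/K$ if $K$ is odd. These vectors have floor $1/(2K)$.

For each $i$, on a share $2/K$ of the traffic, draw $u$ from $\sigma_i$ and block all actions except $2i-1$ and $2i$. If $K$ is odd, then on the remaining share draw $u$ uniformly and allow only action $K$. This defines $\Pi$.

Since $p_{2i-1}+p_{2i}=2/K$, both $\Lambda_{2i-1}$ and $\Lambda_{2i}$ are the law of $p$ under $\sigma_i$. For odd $K$, the measure $\Lambda_K$ is the law of $p$ under uniform $u$. This gives (C1), and the two consequences above give (C2) and (C3). By Proposition 5, $\Pi$ is silent.

**The statistic.** Let $\phi(a,T,p_T)=\binom{K-1}{m-1}/(m\,p_a)$ if $T=\{2i-1:i\in e\}$ for some $e\in\mathcal E$ and $p_T$ encodes a solution of the equation of $e$. Let $\phi=0$ otherwise. It is bounded, since $p_a\ge1/K$ wherever it is nonzero.

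For any probability vector $p$, Equation 2 shows that $F_\phi(p)$ counts the equations satisfied by the partial assignment encoded in $p_1,p_3,\dots,p_{2k-1}$. So every healthy mean of $\phi$ lies in $[0,2k]$. By (3), $\mathbb E_\Pi[\phi]=|\mathcal E|$. Every mixture at rate $\epsilon$ thus has mean at least $\epsilon|\mathcal E|$. This exceeds $2k$ when $\epsilon>2m^4/K$, because
$$\frac{2k}{|\mathcal E|}\le\frac{m^2(m-1)^2}{k-1}\le\frac{2m^2(m-1)^2}{K-3}\le\frac{2m^4}K,$$
where the last step uses $K\ge3m$. ∎
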